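# A Short Proof of the Uniform Expansion for Weighted Sums of Kernel Regression Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the uniform expansion of Escanciano, Jacho-Chávez and Lewbel (2012, Theorem 2.1) for weighted, randomly trimmed sums of Nadaraya–Watson residuals. As in their work, the data are iid, regressors and weights are bounded and obey entropy bounds, population functions are smooth, the bandwidth undersmooths, trimming vanishes at a suitable rate, and the fitted regression lies in a Hölder ball with probability tending to one. The proof rests on an exact normal equation, and its only external input is the bracketing central limit theorem. It also weakens the hypotheses. This matters because the expansion can fail when the regressor density is not smooth across the boundary of its support, while the original trimming condition excludes densities that are. The weaker hypotheses can be met in every dimension.

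*Keywords:* Nonparametric residuals; Uniform-in-bandwidth; Random trimming; Smoothed empirical processes.

*JEL classification:* C13; C14

## 1 Introduction

This paper gives a simpler proof of the main theorem of Escanciano, Jacho-Chávez and Lewbel (2012), henceforth EJL. Take an independent and identically distributed (iid) sample $\{Y_i,X_i\}_{i=1}^n$, a regressor $W_i=W(X_i)$ and a weight $\phi(X_i)$. Let $\widehat m$ and $\widehat f$ be kernel estimators of $m=E[Y|W=\cdot]$ and of the density of $W$. The theorem states that, under smoothness, entropy and rate conditions,

$$\hat\Delta_n(W,\phi):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-\widehat m(W_i)\}\,\mathbb I(\widehat f(W_i)\ge\tau_n)\,\phi(X_i)\tag{1}$$

is asymptotically equivalent to

$$\Delta_n(W,\phi):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-m(W_i)\}\{\phi(X_i)-E[\phi(X_i)|W_i]\},\tag{2}$$

uniformly in $W$, $\phi$ and the bandwidth.

EJL linearize the ratio that defines $\widehat m$. Their quadratic remainder calls for rates faster than $n^{-1/4}$, uniformly over an infinite-dimensional class of regressors. These rates occupy their Appendix B, which builds on Einmahl and Mason (2005) and uses VC classes, truncation, dyadic blocking and Talagrand's inequality. Their proof also invokes a central limit theorem for triangular arrays and an entropy lemma of Ichimura and Lee (2010).

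The proof here does not linearize. An exact normal equation turns the untrimmed version of $\hat\Delta_n-\Delta_n$ into a single sample average. Its summand lies in a fixed Donsker class, has mean $o(n^{-1/2})$, and tends to zero in $L_2$ as soon as $\widehat m$ is consistent. Consistency follows from an integration by parts. None of the tools listed above, and none of EJL's lemmas, is used.

The ingredients have precedents. EJL themselves motivate their theorem by splitting the weight and appealing informally to least squares normal equations, though their proof takes the route just described. Moving a kernel from the data onto the test function is the method of smoothed empirical processes; see Yukich (1992), van der Vaart (1994a) and Giné and Nickl (2008). The integration by parts goes back to Nadaraya (1965). The brackets for indicators follow Akritas and Van Keilegom (2001). Those for smooth functions adapt Kolmogorov and Tikhomirov (1961), with locally varying constants as in van der Vaart (1994b). The contribution here is to combine these ideas so that no quadratic remainder arises.

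The later work known to us continues to rely on fast uniform rates. Lapenta and Lavergne (2023) and Lapenta (2023) obtain related bias-corrected expansions under $n^{-1/4}$ rate conditions. Escanciano (2020) studies uniform kernel rates without Talagrand's inequality, but uses EJL's entropy lemma and does not treat the expansion.

Section 2 states the result and compares its assumptions with EJL's. Section 3 examines the boundary of the support, and Section 4 concludes. Appendix A contains the whole proof of the theorem, and Appendix B verifies the examples. All statements about EJL refer to their January 2012 draft.

## 2 A Uniform Expansion

Let $\mathcal W$ and $\Phi$ be classes of measurable functions of $X$ with values in $\mathbb R^d$ and $\mathbb R$, and write $\alpha=(W,\phi)\in\mathcal A:=\mathcal W\times\Phi$. The variable $W=W(X)$ has support $\mathcal X_W$, with interior $\mathcal X_W^\circ$, and a Lebesgue density $f$ that vanishes off $\mathcal X_W$. Put

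$$m(w):=E[Y|W=w],\qquad \iota(w):=E[\phi(X)|W=w].$$

With $K(u)=\prod_{l=1}^dk(u_l)$ and $K_h=h^{-d}K(\cdot/h)$, the estimators are

$$\widehat f(w):=\frac1n\sum_{i=1}^nK_h(w-W_i),\qquad \widehat T(w):=\frac1n\sum_{i=1}^nY_iK_h(w-W_i),\qquad \widehat m:=\widehat T/\widehat f.$$

Any convention for $0/0$ is allowed. The functions $m$, $\iota$ and $\widehat m$ are set to zero off $\mathcal X_W^\circ$. Dependence on $h$ and $\alpha$ is usually suppressed.

For $\eta>0$, let $\underline\eta$ be the largest integer strictly below $\eta$. The Hölder norm on a set $D$ is

$$\|g\|_{\eta,D}:=\max_{|a|\le\underline\eta}\sup_D|\partial^ag|+\max_{|a|=\underline\eta}\sup_{w\ne w'\in D}\frac{|\partial^ag(w)-\partial^ag(w')|}{|w-w'|^{\eta-\underline\eta}}.$$

We write $N$ and $N_{[\,]}$ for covering and bracketing numbers, and $\|\cdot\|_2$ for the $L_2(P)$ norm. Probabilities and expectations are outer where necessary. Constants $C$ do not depend on $n$, $h$ or $\alpha$. The assumptions are numbered as in EJL.

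**Assumption 1** *The sample is iid, and $E[Y^2|X]\le C$ a.s.*

**Assumption 2** *Each $W\in\mathcal W$ is bounded, and $\log N(\varepsilon,\mathcal W,\|\cdot\|_\infty)\le C\varepsilon^{-v_w}$ with $v_w<1$.*

**Assumption 3** *For an integer $r\ge2$: (i) $f$, $m$ and $\iota$ are $C^r$ on $\mathcal X_W^\circ$, with derivatives of orders $0,\dots,r$ bounded uniformly in $\alpha$; (ii) $f$ is $C^r$ on $\mathbb R^d$.*

**Assumption 4** *The kernel $k$ is $C^1$, $k'$ and $(1+|t|^r)k(t)$ are integrable, $\int k=1$, and $\int t^lk(t)\,dt=0$ for $0<l<r$.*

**Assumption 5** *The deterministic bandwidth bounds satisfy $0<a_n\le b_n$ and $nb_n^{2r}\to0$.*

**Assumption 6** *There are $M<\infty$ and $\eta\ge1$, with $\eta>d/2$, such that the following holds with probability tending to one. For all $W\in\mathcal W$ and $h\in[a_n,b_n]$, the ratio $\widehat m$ is defined on $\mathcal X_W^\circ$ and $\|\widehat m\|_{\eta,\mathcal X_W^\circ}\le M$.*

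**Assumption 7** *The trimming levels satisfy $\tau_n\to0$, $\sqrt n\,a_n^d\tau_n\to\infty$ and $\sqrt n\,\bar p_n\to0$, where*

$$\bar p_n:=E\Big[\sup_{\alpha\in\mathcal A}|\phi(X)|\,\mathbb I(f(W)\le2\tau_n)\Big].$$

**Assumption 8** *$\Phi$ is uniformly bounded, and $\log N_{[\,]}(\varepsilon,\Phi,\|\cdot\|_2)\le C\varepsilon^{-v_\phi}$ with $v_\phi<2$.*

Assumption 3 is EJL's smoothness condition in the form in which their proof uses it. Lapenta and Lavergne (2023, Assumption B) use the same formulation. Two points need comment.

First, EJL impose smoothness on a conditional density of $X$ given $W=w$, and integrate its Taylor expansion against $\phi$ to obtain one for $\iota$. We state the condition on $\iota$ directly. The conditional laws sit on disjoint level sets of $W$, so taken literally they have no common $\sigma$-finite dominating measure.

Second, EJL set functions to zero outside their support and use an $O(h^r)$ bias bound up to the boundary (their Lemma B.5). Part (ii) makes explicit the smoothness behind that bound. Proposition 3.1 below shows that it cannot be omitted.

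The other assumptions follow from EJL's. They require a conditional moment of order above two, a bound $|k'(t)|\le C\min(1,|t|^{-v})$ with $v>1$, and supports that are finite unions of bounded convex sets. Their Assumption 6 adds Lipschitz dependence on $W$ to ours. Their Assumption 7 includes

$$\tau_n\to0,\qquad n(\tau_n^{-4}d_n^4+p_n^2)\to0,\tag{3}$$

where $d_n^2\ge(na_n^d)^{-1}$ for large $n$, and $p_n$ is $\bar p_n$ without the factor $|\phi(X)|$. Hence $\sqrt n\,a_n^d\tau_n^2\to\infty$ and $\sqrt n\,\bar p_n\le C\sqrt n\,p_n\to0$, which gives Assumption 7. Moreover, $p_n\to0$ implies that, outside a single null set, $f(W(x))>0$ for every $W$. After deleting that set, $W(x)\in\mathcal X_W^\circ$ always. So each $W$ is bounded, and our zero convention has no effect in their setting.

The idea of the proof is as follows. Given a cutoff function $\chi$, define

$$S_hg(w):=\int K(u)\,(\chi g)(w+hu)\,du=\int(\chi g)(w')K_h(w'-w)\,dw'.\tag{4}$$

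On $\mathcal X_W^\circ$ we have $\widehat T=\widehat m\widehat f$. Multiplying by $\chi\iota$ and integrating gives the exact normal equation

$$\frac1n\sum_{i=1}^n\big\{Y_i\,S_h\iota(W_i)-S_h(\iota\widehat m)(W_i)\big\}=0.\tag{5}$$

Since $S_h$ is close to the identity, the residuals are nearly orthogonal in the sample to $\iota(W)$. The rest of the weight, $\phi(X)-\iota(W)$, is orthogonal in the population to every function of $W$, including $\widehat m-m$.

**Theorem 2.1** *Under Assumptions 1–8,*

$$\sup_{a_n\le h\le b_n}\ \sup_{\alpha\in\mathcal A}\ |\hat\Delta_n(\alpha)-\Delta_n(\alpha)|=o_P(1).$$

**Remark 2.1** *The theorem covers any data dependent bandwidth that lies in $[a_n,b_n]$ with probability tending to one. If Assumption 6 is imposed only at that bandwidth, the same proof gives the expansion there.*

## 3 Examples: The Boundary of the Support

The results of this section are not used in proving Theorem 2.1. They explain the form of Assumptions 3 and 7. The first shows that smoothness inside the support is not enough.

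**Proposition 3.1** *There is a model with $d=1$ that satisfies (3) and all of Assumptions 1–8 except 3(ii), and in which $|\hat\Delta_n-\Delta_n|\to_P\infty$.*

Smoothness across the boundary, however, conflicts with EJL's trimming condition. The factor $|\phi(X)|$ in $\bar p_n$ removes the conflict.

**Proposition 3.2** *(i) If $W$ is bounded and Assumptions 3(ii) and 5 hold, then (3) fails. (ii) For every $d$ there is a model that satisfies Assumptions 1–8 and in which $\Delta_n$ has a nondegenerate normal limit.*

Thus EJL's hypotheses, read as their proof requires, cannot all hold at once. The proof in Appendix A does not exploit this. It establishes their conclusion under weaker hypotheses that can be satisfied.

## 4 Concluding Remarks

Once the fitted regression is assumed to be smooth, its defining equation does the work usually assigned to an $n^{-1/4}$ rate. The argument needs no convexity of supports, no continuity of regressions in $W$, and none of EJL's additional conditions on level sets of $f$.

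Assumption 6 remains a high level condition, as it is in EJL. Their extension to estimated regressors and weights (their Theorem 2.2) is not revisited here.

## Appendix A Main Proofs

Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. In $P\psi$ and $\|\psi\|_2$, estimated functions are held fixed. We take $n$ so large that $b_n\le1$.

The one cited result is the theorem of Ossiander (1987); see also van der Vaart (1998, Theorem 19.5). *A class $\mathcal F$ of measurable functions with $\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathcal F,\|\cdot\|_2)}\,d\varepsilon<\infty$ is Donsker.* Applied to $\mathcal F\cup\{0\}$, it gives

$$\sup_{\psi\in\mathcal F}|\mathbb G_n\psi|=O_P(1),\qquad\sup_{\psi\in\mathcal F,\ \|\psi\|_2\le\delta_n}|\mathbb G_n\psi|=o_P(1)\quad\text{whenever }\delta_n=o_P(1).\tag{A-1}$$

Call a uniformly bounded class of functions of $X$ *small* if $\log N_{[\,]}(\varepsilon)\le C\varepsilon^{-v}$ for some $v<2$. Write brackets as $|g-c|\le e$, with uniformly bounded centers $c$. Then $|gg'-cc'|\le C(e+e')$ and $\|Ye\|_2\le C\|e\|_2$. Hence sums, differences and products of small classes are small, and (A-1) holds for $\{Yg_1+g_2\}$ when $g_1$ and $g_2$ range over small classes.

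We record some consequences of the assumptions. By Assumption 2, all $W$ take values in one fixed cube. Since $a_n^{r-d}\le\sqrt n\,b_n^r/(\sqrt n\,a_n^d)\to0$, we have $r>d$. Therefore

$$\gamma:=\min(\eta,r/2)\quad\text{satisfies}\quad\gamma\ge1,\quad\gamma>d/2.$$

Let $\rho(w)$ be the distance from $w$ to $\mathbb R^d\setminus\mathcal X_W$, which is uniformly bounded. By Assumption 3(ii), $f$ and its first $r$ derivatives vanish where $\rho=0$. Taylor's theorem gives

$$f\le C\rho^r,\qquad\text{and so}\qquad E[\rho(W)^{-2\gamma}]\le C.\tag{A-2}$$

By Leibniz's rule, the derivatives of $T:=mf$ of order $j\le r$ are $o(\rho^{r-j})$ as $\rho\to0$, so $T$ is also $C^r$ on $\mathbb R^d$. Put $f_h:=E\widehat f=K_h*f$ and $T_h:=E\widehat T=K_h*T$. Taylor's theorem and Assumption 4 yield

$$|f_h-f|+|T_h-T|\le Ch^r\quad\text{on }\mathbb R^d.\tag{A-3}$$

Finally, let $B_w$ be the open ball with center $w$ and radius $\rho(w)/2$.

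**Lemma A.1** *The following classes are small:*

*(i) the indicators $\mathbb I(W\le t)$, with $W\in\mathcal W$ and $t\in\mathbb R^d$;*

*(ii) for fixed $L$, the functions $g(W)$, with $W\in\mathcal W$ and $g$ a Borel function satisfying*

$$|g|\le L,\qquad\|g\|_{\gamma,B_w}\le L\rho(w)^{-\gamma}\quad\text{for all }w\in\mathcal X_W^\circ.\tag{A-4}$$

**Proof of Lemma A.1:** Let $0<\varepsilon<1/2$.

(i) We may restrict $t$ to a fixed cube. Choose $W'$ from an $\varepsilon^2$-net in $\mathcal W$ and $t'$ from a grid of mesh $\varepsilon^2$, so that

$$|\mathbb I(W\le t)-\mathbb I(W'\le t')|\le\sum_{l=1}^d\mathbb I(|W'_l-t'_l|\le2\varepsilon^2).$$

The coordinates of $W'$ have uniformly bounded densities, so the right side has norm at most $C\varepsilon$. The logarithm of the number of choices is at most $C\varepsilon^{-2v_w}+C\log(1/\varepsilon)$, and $2v_w<2$.

(ii) Choose $W'$ within $\varepsilon$ of $W$ from an $\varepsilon$-net in $\mathcal W$, and put $\ell=\varepsilon^{1/\gamma}\ge\varepsilon$. Partition the $x$-space into at most $C\ell^{-d}$ nonempty cells $A=\{W'\in Q\}$, using a grid of cubes $Q$ of diameter $\ell$. Each $W(A)$ has diameter at most $3\ell$. Pick $w_A\in W(A)$ with $\rho(w_A)\ge\frac12\sup_A\rho(W)$, and set

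$$N_A:=\lceil\max(\rho(w_A),\ell)^{-\gamma}\rceil\le2/\varepsilon.$$

There is a polynomial $\pi_A$ of degree below $\gamma$, with coefficients bounded by $CN_A$, such that

$$|g(W)-\pi_A(W')|\le C\varepsilon N_A\quad\text{on }A.$$

Indeed, if $\rho(w_A)\le6\ell$, then $\varepsilon N_A\ge6^{-\gamma}$ and $\pi_A=0$ works. Otherwise $W(A)\subset B_{w_A}$, and we take the Taylor polynomial of $g$ at $w_A$. Its remainder is at most $CN_A\ell^\gamma=CN_A\varepsilon$, and replacing $W$ by $W'$ costs at most $CN_A\varepsilon$.

Rounding the coefficients to multiples of $\varepsilon$ preserves the bound and leaves at most $\varepsilon^{-C}$ pairs $(\pi_A,N_A)$ per cell. Since $N_A\le C\rho(W)^{-\gamma}$ on $A$, every bracket that arises has size at most $C\varepsilon$, by (A-2). The logarithm of their number is at most $C\varepsilon^{-v_w}+C\varepsilon^{-d/\gamma}\log(1/\varepsilon)$, and $d/\gamma<2$. *Q.E.D.*

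**Lemma A.2** *Uniformly in $h\in[a_n,b_n]$, $W\in\mathcal W$ and $w\in\mathbb R^d$, we have $|\widehat f-f|+|\widehat T-T|=o_P(\tau_n)$.*

**Proof of Lemma A.2:** Writing each factor $k$ as the integral of $k'$ gives

$$K_h(w-W)=h^{-d}\int\mathbb I(W\le w-hu)\prod_{l=1}^dk'(u_l)\,du.$$

By Lemma A.1(i) and (A-1),

$$|\widehat T-T_h|\le\frac{C}{\sqrt n\,h^d}\sup_{W,t}|\mathbb G_n[Y\mathbb I(W\le t)]|=O_P(n^{-1/2}a_n^{-d}).\tag{A-5}$$

The same holds for $\widehat f-f_h$. Now apply (A-3) and Assumptions 5 and 7. *Q.E.D.*

We next choose the cutoff in (4). Fix a smooth probability density $\kappa$ supported in the unit ball, and let $\chi$ be the convolution of $h^{-d}\kappa(\cdot/h)$ with $\mathbb I(\rho>2h)$. Then $0\le\chi\le1$, with $\chi=0$ where $\rho\le h$ and $\chi=1$ where $\rho>3h$. Its derivatives of order $j$ are $O(h^{-j})$.

**Lemma A.3** *Suppose $g$ vanishes off $\mathcal X_W^\circ$ and $\|g\|_{\gamma,B}\le C$ for every open ball $B\subset\mathcal X_W$. Then $g$ and $S_hg$ satisfy (A-4) with a fixed $L$, and $\|S_hg(W)-g(W)\|_2\le Ch$.*

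**Proof of Lemma A.3:** The claim for $g$ and the boundedness of $S_hg$ are immediate.

An open ball of radius $h/2$ either lies in $\mathcal X_W$ or has $\chi=0$ throughout. By the product rule, $z\mapsto(\chi g)(hz)$ therefore has $\gamma$-norm at most $C$ on every ball of radius $1/2$, and hence on $\mathbb R^d$. Rescaling gives $\|\chi g\|_{\gamma,\mathbb R^d}\le Ch^{-\gamma}$.

Fix $w$ with $\rho=\rho(w)>0$, and let $U=\{u:h(3+|u|)\ge\rho/2\}$. Markov's inequality gives $\int_U|K|\le C(h/\rho)^j$ for $j\in\{1,\gamma\}$. If $u\notin U$, then $\chi=1$ on $B_w+hu$, and $w+hu\in B_w$. Splitting the integrals over $U$ and its complement,

$$\|S_hg\|_{\gamma,B_w}\le\int|K(u)|\,\|\chi g\|_{\gamma,B_w+hu}\,du\le C+Ch^{-\gamma}\int_U|K|\le C\rho^{-\gamma},$$

$$|S_hg(w)-g(w)|\le Ch\int|u|\,|K(u)|\,du+C\int_U|K|\le Ch/\rho.$$

The second line uses that $g$ is Lipschitz on $B_w$. The $L_2$ bound follows from (A-2), since $\gamma\ge1$. *Q.E.D.*

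**Proof of Theorem 2.1:** Let $\epsilon_n:=\tau_n^{-1}\sup(|\widehat f-f|+|\widehat T-T|)$, which is $o_P(1)$ by Lemma A.2. Work on the event where $\epsilon_n\le1$ and the property in Assumption 6 holds. Its probability tends to one. All bounds below are uniform in $h$ and $\alpha$. The weight $\phi$ is evaluated at $X$, and the other functions at $W$.

*Step 1: Trimming and consistency.* Where $f>2\tau_n$ we have $\widehat f>\tau_n$, so nothing is trimmed there. Removing the trimming from (1) thus changes it by at most

$$\sqrt n\,\mathbb P_n\Big[(|Y|+M)\sup_{\alpha}|\phi|\,\mathbb I(f\le2\tau_n)\Big].$$

This has expectation at most $C\sqrt n\,\bar p_n\to0$. Also, where $f>2\tau_n$,

$$|\widehat m-m|=\frac{|\widehat T-T-m(\widehat f-f)|}{\widehat f}\le C\epsilon_n.$$

Elsewhere $|\widehat m-m|\le C$, and $P(f(W)\le2\tau_n)\le C\tau_n$ because the supports lie in a fixed cube. Hence $\|\widehat m-m\|_2^2\le C(\epsilon_n^2+\tau_n)$.

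*Step 2: An exact identity.* We have

$$(Y-\widehat m)\phi-(Y-m)(\phi-\iota)=(m-\widehat m)(\phi-\iota)+Y\iota-\iota\widehat m.$$

Average over the sample and subtract (5). With Step 1, this gives

$$\hat\Delta_n-\Delta_n=\sqrt n\,P\psi+\mathbb G_n\psi+o_P(1),$$

where

$$\psi:=(m-\widehat m)(\phi-\iota)+Y(\iota-S_h\iota)-\{\iota\widehat m-S_h(\iota\widehat m)\}.$$

*Step 3: The mean.* The first term of $\psi$ has mean zero, because $E[\phi-\iota|W]=0$. By (4) and Fubini's theorem,

$$P\psi=\int\iota\,\{(T-\chi T_h)-\widehat m\,(f-\chi f_h)\}\,dw.$$

Since $\chi=1$ unless $\rho\le3h$, (A-2) and (A-3) give

$$|f-\chi f_h|\le(1-\chi)f+|f-f_h|\le Ch^r.$$

The same bound holds for $T-\chi T_h$. Thus $\sqrt n\,|P\psi|\le C\sqrt n\,b_n^r\to0$.

*Step 4: The fluctuation.* By Assumptions 3 and 6, Lemma A.3 applies to $m$, $\widehat m$, $\iota$ and $\iota\widehat m$. Lemma A.1(ii) and Assumption 8 then show that $\psi=Yg_1+g_2$, with $g_1$ and $g_2$ in small classes that depend neither on $n$ nor on the data. Moreover,

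$$\|\psi\|_2\le C\|\widehat m-m\|_2+Ch\le C(\epsilon_n+\tau_n^{1/2}+b_n)=o_P(1).$$

By (A-1), $\sup_{h,\alpha}|\mathbb G_n\psi|=o_P(1)$. *Q.E.D.*

## Appendix B Proofs for the Examples

In both models below, $\mathcal W$ and $\Phi$ are singletons and $a_n=b_n=h$. Note that (A-5) does not use Assumption 3(ii). It holds for any product of smooth, compactly supported factors in place of $K$.

**Proof of Proposition 3.1:** Let $X=W=Y$ have density $f(w)=w+1/2$ on $[0,1]$. Take $\phi(x)=1-x$, $r=3$, $h=n^{-1/5}$ and $\tau_n=1/\log n$. Then $\Delta_n=0$. Condition (3) holds because $p_n=0$ eventually and EJL's $d_n$ is $O(n^{-2/5}\sqrt{\log n})$.

Let $k_0$ be a smooth symmetric density supported in $[-1,1]$, with variance $\sigma^2$. Let $k_1$ be a smooth density with compact support in $(-\infty,0)$ and $|k_1'|\le1/2$. Then $k=k_0-\sigma^2k_1''/2$ satisfies Assumption 4, and

$$\int_{-\infty}^tk\ge\tfrac12\quad(t\ge0),\qquad\int_t^\infty k\ge\tfrac14\quad(t\le0).$$

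Hence $f_h\ge1/8-O(h)$ on $[0,1]$.

Let $\widehat R$ be defined like $\widehat f$ with kernel $uk(u)$, and put $R_h=E\widehat R$. Then $w-\widehat m(w)=h\widehat R(w)/\widehat f(w)$. By (A-5), each of $\widehat f$, $\widehat R$, $h\widehat f'$ and $h\widehat R'$ is uniformly within $O_P(n^{-1/2}h^{-1})$ of its mean, and these means are bounded. So Assumption 6 holds with $\eta=1$, nothing is trimmed with probability tending to one, and

$$\hat\Delta_n=\sqrt n\,h\int_0^1\phi f\,\frac{R_h}{f_h}\,dw+O_P(1).$$

Because $f$ is linear and $k$ has order three, $R_h$ vanishes on $[h,1-Ch]$. The layer near $1$ contributes $O(h^2)$ to the integral, as $\phi=O(h)$ there. Substituting $w=ht$, the layer near $0$ contributes $-ch+O(h^2)$, where

$$c=\frac12\int_0^1\frac{\int_t^1uk_0(u)\,du}{1-\int_t^1k_0(u)\,du}\,dt>0.$$

Therefore $\hat\Delta_n=-c\,n^{1/10}+O_P(1)$. *Q.E.D.*

**Proof of Proposition 3.2:** (i) Take a cube on which $f$ is bounded away from zero. Along each line through it parallel to the first axis, the Lipschitz function $f$ falls to zero. For small $\tau_n$, it therefore lies in $[\tau_n,2\tau_n]$ on a set of length at least $\tau_n/C$. Fubini's theorem gives $p_n\ge\tau_n^2/C$. But (3) requires both $\sqrt n\,p_n\to0$ and $\sqrt n\,a_n^d\tau_n^2\to\infty$, which is impossible.

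(ii) Let $W$ have a density in $C^\infty(\mathbb R^d)$ that is positive exactly on the open unit ball. Let $\beta\not\equiv0$ be smooth with compact support inside that ball. Take $V_1,V_2$ uniform on $[0,1]$, with $W,V_1,V_2$ independent, and set

$$X=(W,V_1),\qquad\phi(X)=\beta(W)V_1,\qquad Y=\beta(W)V_2.$$

Use a smooth, compactly supported kernel of order $r=3d$, with $h=n^{-1/(5d)}$, $\tau_n=1/\log n$ and $0/0=0$. Then $m=\iota=\beta/2$ and $\bar p_n=0$ eventually, so only Assumption 6 needs checking.

Fix a compact neighborhood $D$ of the support of $\beta$ inside the ball. For small $h$, the support of $\widehat T$ lies in the interior of $D$. On $D$, $f$ is bounded away from zero. By (A-5), the derivatives of $\widehat f$ and $\widehat T$ up to order $d$ are within $O_P(n^{-1/2}h^{-2d})=o_P(1)$ of their bounded means. Hence Assumption 6 holds with $\eta=d$.

Finally, $\Delta_n=n^{-1/2}\sum_i\beta^2(W_i)(V_{1i}-\frac12)(V_{2i}-\frac12)$ has a nondegenerate normal limit. *Q.E.D.*
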